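# ε-Weakened Robustness Is Almost Monotone in the Radius Outside a Set of Small Volume, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is ε-weakened robust on an $\ell_p$ ball if adversarial examples fill less than an ε fraction of the ball. Binary search for the largest such ball rests on the unproved assumption that this fraction grows with the radius. We prove an approximate form of the assumption for arbitrary classifiers. For each $p\in[1,\infty]$ there is $\theta>0$, independent of the dimension, with the following property. If the safe region $S$ has finite volume and $\varepsilon<\theta$, then outside a set of centres of volume $\varepsilon^\theta|S|$, a fraction of at most $\varepsilon$ at any radius forces a fraction of at most $\varepsilon^\theta$ at every smaller radius. For uniformly distributed inputs, this gives a guarantee for binary search and shows that few inputs are both misclassified and ε-weakened robust. A special case is a dimension-free Solyanik estimate for the centred Hardy–Littlewood maximal operator. The result extends to input densities that perturbations rarely decrease by a large factor. It is false for general input distributions.

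**Keywords:** deep neural network, robustness, monotonicity, maximal function, entropy

## 1 Introduction

Huang, Yang, Liu, Jia, Ma and Zhang [1] introduced ε-weakened robustness (ε-robustness for short) as a reliability measure that should suffer less from high dimension than worst-case robustness. They compute the maximum ε-robust radius by binary search. To justify the search they assume that adversarial examples become more frequent as the radius grows, and they note that this usually holds but has no proof. They also find misclassified inputs that are ε-robust at a large radius, where the assumption fails.

How often can it fail? In a fixed dimension $n$, a ball is covered by a comparable ball at a cost $C^n$ in volume, and covering arguments give an answer. That answer is empty unless ε is exponentially small in $n$. In high dimension, almost all the volume of a ball lies outside any slightly smaller concentric ball. The two robustness tests then examine essentially disjoint sets of inputs, and it is not clear that their outcomes should be related at all.

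We show that they are polynomially related at most centres. Our contributions are as follows.

- We prove almost monotonicity for every safe region of finite volume, for all pairs of radii at once, outside a set of small volume. The constants depend only on $p$ (Theorem 1).
- We deduce a dimension-free Solyanik estimate for centred $\ell_p$ balls, including Euclidean balls and cubes. The previous estimates [2, 3] depend on the dimension. For cubes, we show that an exponent below 1 is unavoidable.
- For most uniformly distributed inputs, we prove that binary search finds the maximum radius up to a polynomial change in ε. The number of network evaluations does not depend on the dimension (Theorem 11).
- We extend the result to other densities, with an explicit error term (Corollary 12), and show that some restriction on the distribution is necessary.

## 2 Preliminaries

### 2.1 Classifiers and ε-Weakened Robustness

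Fix $p\in[1,\infty]$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. Sets and functions are Borel, $|\cdot|$ denotes the volume of a set, and $B(x,r)$ is an $\ell_p$ ball in $\mathbb R^n$.

For a classifier $F$ and a set $\Omega$ of acceptable labels, the *safe region* is $S=\{y:F(y)\in\Omega\}$. Put
$$\operatorname{err}_S(x,r)=\frac{|B(x,r)\setminus S|}{|B(x,r)|},\qquad \operatorname{err}_S(x,0)=\mathbf 1_{x\notin S}.$$
The classifier is *ε-robust* at $(x,r)$ if $\operatorname{err}_S(x,r)<\varepsilon$.

**Definition.** For $0<\varepsilon\le\delta<1$, let $\operatorname{Bad}(S;\varepsilon,\delta)$ be the set of $x$ for which there are $0\le s\le r$ with $\operatorname{err}_S(x,r)\le\varepsilon$ and $\operatorname{err}_S(x,s)>\delta$.

By the Lebesgue density theorem, requiring $s>0$ changes this set only by a null set.

### 2.2 Perturbation Kernels

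For a probability measure $\mu$ write $\mu f(x)=\int f(x+u)\,d\mu(u)$, and let $\langle a,b\rangle=\int ab$. Let $U_\ell$ be uniform on the box $\prod_i[-\ell_i,\ell_i]$. We use four families of kernels.

- $T_r$ is uniform on $B(0,r(n/p)^{1/p})$, and on $[-r,r]^n$ if $p=\infty$. This rescaling of radii does not affect $\operatorname{Bad}$.
- $P_r$ has density proportional to $\exp(-\|u/r\|_p^p)$, and $P_r=T_r$ if $p=\infty$. We have $P_r=\mathbb E\,U_{r\ell}$, where the $\ell_i^p$ are independent $\mathrm{Gamma}(1+1/p)$ variables, and $\ell_i=1$ if $p=\infty$.
- $Q_r=\mathbb E\,(U_{r\ell}*U_{r\ell})$, with the same $\ell$.
- $G_r$ is the centred Gaussian measure with covariance $r^2\mathrm{Id}$.

For $s\le r$, comparing densities gives
$$T_s\le (r/s)^nT_r,\qquad P_s\le(r/s)^nP_r. \tag{1}$$
Averages of bounded functions against these kernels are jointly continuous in $(x,r)$, so the exceptional sets below are measurable. We write $I=[1/2,4]$ and call the numbers $2^k$, $k\in\mathbb Z$, *dyadic*.

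## 3 Limitations of Exact Monotonicity

Three examples determine the form that a positive result can take.

**Exceptional centres are necessary.** If $S=B(x,r)\setminus B(x,s)$, then $\operatorname{err}_S(x,s)=1$ and $\operatorname{err}_S(x,r)=(s/r)^n$.

**Their proportion can be much larger than ε.** Let $p=\infty$ and $E=([0,\frac14]+\frac54\mathbb Z)^n$, and let $S$ be the complement of $E$. For $x\in E$, the cube $B(x,1)$ meets $E$ in volume $4^{-n}$. Hence $\operatorname{err}_S(x,1)=\varepsilon:=8^{-n}$, while $\operatorname{err}_S(x,0)=1$. These centres have density
$$5^{-n}=\varepsilon^{\log5/\log8}\ge\varepsilon^{0.775}. \tag{2}$$
Intersecting $S$ with a large box gives examples of finite volume.

**The input distribution matters.** Let $p=\infty$, let $x$ be standard Gaussian, and let $S=\{y:\|y\|_2^2\ge7n/6\}$. If $u$ is uniform on $[-1,1]^n$, then $\|x\|_2^2/n\to1$ and $\|x+u\|_2^2/n\to4/3$ in probability. For each fixed ε, with probability tending to 1, the input $x$ is therefore misclassified and ε-robust at radius 1.

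## 4 Almost Monotonicity

**Theorem 1.** *For every $p\in[1,\infty]$ there is $\theta=\theta(p)\in(0,1)$ such that, for every $n$, every $S\subset\mathbb R^n$ of finite volume and every $0<\varepsilon<\theta$,*
$$|\operatorname{Bad}(S;\varepsilon,\varepsilon^\theta)|\le\varepsilon^\theta|S|.$$

Let $M$ be the centred Hardy–Littlewood maximal operator over $\ell_p$ balls. Taking $s=0$ gives the dimension-free Solyanik estimate
$$|\{M\mathbf 1_S>1-\varepsilon\}|\le(1+\varepsilon^\theta)|S|\qquad(0<\varepsilon<\theta). \tag{3}$$
By (2), necessarily $\theta(\infty)\le0.775$.

For a classifier on $[0,1]^n$, we reflect perturbed inputs back across the faces of the cube. This defines the regions $S_l=\{F=l\}$ on all of $\mathbb R^n$.

**Corollary 2.** *Let $F$ be a classifier on $[0,1]^n$ with finitely many labels, extended by reflection, and let $\varepsilon<\theta$. A uniform input lies in $\bigcup_l\operatorname{Bad}(S_l;\varepsilon,\varepsilon^\theta)$ with probability at most $\varepsilon^\theta$. In particular, whatever the gold labels are, at most an $\varepsilon^\theta$ fraction of all inputs are both misclassified and ε-robust at some radius.*

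*Proof.* First allow only radii up to $R$. For an integer $N$, apply Theorem 1 to each $S_l\cap[-N-R,N+R]^n$ and sum over $l$. The truncation does not affect centres in $[-N,N]^n$. By reflection symmetry, the probability is at most $\varepsilon^\theta(1+R/N)^n$. Let $N\to\infty$ and then $R\to\infty$. ∎

The proof of Theorem 1 has four steps. An entropy inequality compares product kernels. An adaptive sampling argument transfers the comparison to $\ell_p$ balls. A localization argument makes the exceptional sets summable over all scales. Finally, a martingale connects distant scales. Two technical lemmas are proved in the appendices.

## 5 Methodology

### 5.1 Comparing Product Kernels

Let $\tau$ be a symmetric probability measure on $\mathbb R$, and let $a,b:\mathbb R\to[0,1]$ be integrable. Define
$$g(w)=\tfrac12\int a(x)\big(b(x+w)+b(x-w)\big)dx,\qquad \bar g=\int g\,d\tau,$$
$$H=\int a(x)\operatorname{Var}_{u\sim\tau}\sqrt{b(x+u)}\,dx+\int b(y)\operatorname{Var}_{u\sim\tau}\sqrt{a(y+u)}\,dy.$$

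**Lemma 3.** *(i) $\int|g-\bar g|\,d\tau\le2H$.*

*(ii) If $\tau$ has density at least $1/(8\ell)$ on $[-\ell,\ell]$, then $g(w)\ge\bar g-CH$ for all $|w|\le2\ell$.*

*Proof.* Put
$$\Delta_b(u,v)=\int a(x)\big(\sqrt{b(x+u)}-\sqrt{b(x+v)}\big)^2dx,\quad \Delta_a(u,v)=\int b(y)\big(\sqrt{a(y-u)}-\sqrt{a(y-v)}\big)^2dy.$$
For independent $u,v\sim\tau$ we have $\mathbb E(\Delta_a+\Delta_b)=2H$.

(i) For nonnegative numbers, the AM–GM inequality gives
$$|(a_1-a_2)(b_1-b_2)|\le(a_1+a_2)(\sqrt{b_1}-\sqrt{b_2})^2+(b_1+b_2)(\sqrt{a_1}-\sqrt{a_2})^2.$$
Take $a_1=a(x)$, $a_2=a(x+u+v)$, $b_1=b(x+u)$, $b_2=b(x+v)$ and integrate in $x$:
$$2|g(u)-g(v)|\le\Delta_b(u,v)+\Delta_b(-v,-u)+\Delta_a(u,-v)+\Delta_a(v,-u).$$
Average over $u,v$, using the symmetry of $\tau$.

(ii) For $s\ge1\ge t\ge0$ we have $(s^2-1)(1-t^2)\le3(s-1)^2+3(1-t)^2$. To see this, use $(s+1)(1+t)\le6$ if $s\le2$, and $s+1\le3(s-1)$ otherwise. By homogeneity, symmetry and continuity, all nonnegative numbers therefore satisfy
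$$a_1b_1\ge a_1b_2-a_2b_2+a_2b_1-3b_2(\sqrt{a_1}-\sqrt{a_2})^2-3a_2(\sqrt{b_1}-\sqrt{b_2})^2. \tag{4}$$
(The inequality is immediate when $(a_1-a_2)(b_1-b_2)\ge0$.)

Let $\xi,\zeta$ be independent and uniform on $[-\ell/6,\ell/6]$. Set $u_1=w/3+\xi$, $u_2=-w/3+\xi+\zeta$ and $u_3=w/3+\zeta$, so that $u_1-u_2+u_3=w$. The laws of $(u_1,u_2)$ and $(u_2,u_3)$ are at most $576\,\tau\otimes\tau$.

Apply (4) with $a_1=a(x)$, $b_2=b(x+u_1)$, $a_2=a(x+u_1-u_2)$ and $b_1=b(x+w)$. The two squared terms integrate to $3\Delta_a(u_1,u_2)$ and $3\Delta_b(u_2,u_3)$. Averaging with the same inequality for $-w,-u_1,-u_2,-u_3$ gives
$$g(w)\ge\mathbb E\,[g(u_1)-g(u_2)+g(u_3)]-CH.$$
By (i), each $\mathbb E\,g(u_j)$ is within $CH$ of $\bar g$. ∎

Now let $a,b:\mathbb R^n\to[0,1]$ be integrable, let $V>0$ satisfy $V\ge\max(\int a,\int b)$, and put
$$h(\mu)=\langle a,\mu b\rangle/V\in[0,1].$$

**Lemma 4.** *Let $\tau=\bigotimes\tau_i$ and $\tau'=\bigotimes\tau_i'$ be products of symmetric probability measures, and let $0<\beta\le1/2$. Suppose that each coordinate satisfies one of the following.*

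*(a) $(1-\beta)\tau_i\le\tau_i'\le(1+\beta)\tau_i$.*

*(b) $\tau_i'\ge(1-\beta)\tau_i$, and for some $\ell_i$ the measure $\tau_i$ has density at least $1/(4\ell_i)$ on $[-\ell_i,\ell_i]$ while $\tau_i'$ is supported on $[-2\ell_i,2\ell_i]$.*

*Then $h(\tau')\ge h(\tau)^{\exp(C\beta)}$.*

*Proof.* Assume $h(\tau)>0$. For $t\in[0,1]$ let $\mu_i=(1-t)\tau_i+t\tau_i'\ge\tau_i/2$ and $\mu=\bigotimes\mu_i$. Then $Z(t)=\langle a,\mu b\rangle$ is a positive polynomial on $[0,1]$. Let $a_i=\mu_{<i}a$ and $b_i=\mu_{>i}b$, where the subscripts indicate the coordinates being averaged. By symmetry,
$$Z'(t)=\sum_i\langle a_i,(\tau_i'-\tau_i)b_i\rangle.$$

Apply Lemma 3 to $a_i,b_i,\mu_i$ on the lines in direction $i$. In case (a), use part (i) and $|\tau_i'-\tau_i|\le2\beta\mu_i$. In case (b), write $\tau_i'=(1-\beta)\tau_i+\beta\nu_i$, where $\nu_i$ is a symmetric probability measure on $[-2\ell_i,2\ell_i]$. Then $\tau_i'-\tau_i=\frac{\beta}{1-\beta t}(\nu_i-\mu_i)$, and part (ii) applies. Thus
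$$Z'(t)\ge-C\beta\sum_i\Big(\langle a_i,\operatorname{Var}_{\mu_i}\sqrt{b_i}\rangle+\langle b_i,\operatorname{Var}_{\mu_i}\sqrt{a_i}\rangle\Big).$$

Let $\varphi(z)=z\log z$. A bounded variable $Y\ge0$ satisfies $\operatorname{Var}\sqrt Y\le\mathbb E\varphi(Y)-\varphi(\mathbb EY)$, as follows from $\log z\ge2(1-z^{-1/2})$. The first sum is therefore bounded by a telescoping sum:
$$\sum_i\Big(\langle\mu_{\le i}a,\varphi(\mu_{>i}b)\rangle-\langle\mu_{<i}a,\varphi(\mu_{\ge i}b)\rangle\Big)=\langle\mu a,\varphi(b)\rangle-\langle a,\varphi(\mu b)\rangle\le Z\log\frac VZ.$$
The last step uses $\varphi(b)\le0$ and Jensen's inequality. The second sum is bounded in the same way. Hence $\frac d{dt}\log(V/Z)\le C\beta\log(V/Z)$, and Gronwall's inequality finishes the proof. ∎

**Corollary 5.** *For $s\le r$ we have $h(P_r)\ge h(P_s)^{(r/s)^C}$. Also $h(P_2)\ge h(Q_1)^C$ and $h(Q_1)\ge h(P_1)^C$.*

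*Proof.* Fix $\ell$. If $s<r\le2s$, case (b) applies to $U_{s\ell},U_{r\ell}$ with $\beta=1-s/r\le\log(r/s)$. Larger ratios follow by iteration. Case (b) with $\beta=1/2$ applies to $U_\ell,\,U_\ell*U_\ell$ and to $U_\ell*U_\ell,\,U_{2\ell}$. Average over $\ell$ using Jensen's inequality. ∎

### 5.2 Controlling Comparable Radii

For $p<\infty$, the uniform measure on a ball is concentrated on a much thinner shell than $P_1$. The next lemma bridges this gap and is proved in Appendix A.

**Lemma 6.** *If $p<\infty$ and $1\le K\le cn$, then*
$$h(P_1)^C\le e^{CK}h(T_{\exp(-1/n)})+2ne^{-cK}.$$

Call a family $\mathcal P$ of pairs of kernels, given in every dimension, *stable* if there is $c>0$, independent of $n$, such that
$$\big|\{x:\ \mu b(x)\le\varepsilon\text{ and }\nu b(x)>\varepsilon^c\text{ for some }(\mu,\nu)\in\mathcal P\}\big|\le\varepsilon^c\int b \tag{5}$$
for all integrable $b:\mathbb R^n\to[0,1]$ and all $e^{-n}\le\varepsilon<c$.

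Decreasing $c$ preserves (5) and absorbs constant factors. Finite unions of stable families are stable. Stable families also compose: from pairs $(\mu,\nu)$ and $(\nu,\pi)$ we obtain the pairs $(\mu,\pi)$, by applying the second estimate with $\varepsilon^c$ in place of ε.

**Proposition 7.** *The following families are stable:*

*(i) $\{(P_r,P_s):s,r\in I,\ s\le r\}$;*

*(ii) $\{(P_2,Q_1),(Q_1,P_1)\}$;*

*(iii) $\{(T_r,P_r),(P_r,T_r):r\in I\}$.*

*Proof.* Let $A$ be a subset of finite measure of the set in (5). Take $a=\mathbf 1_A$ and $V=\max(|A|,\int b)$. Suppose that, with $\nu$ depending on $x$, we can show
$$\int_A\nu b\le C\varepsilon^\lambda V \tag{6}$$
for some $\lambda>0$ independent of the $c$ in (5). If $c\le\lambda/3$, this gives $|A|\le C\varepsilon^{2\lambda/3}V$. For small ε it follows that $V=\int b$, which proves (5). Part (ii) is now immediate from Corollary 5.

(i) By continuity and monotone convergence, we may assume that the witnessing radii $s(x)\le r(x)$ take finitely many values on $A$, with $P_{r(x)}b(x)\le2\varepsilon$. By (1), $P_tb(x)$ is Lipschitz in $t\in I$. Differentiating Corollary 5 shows that, for every admissible $a$,
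$$-t\,\partial_th(P_t)\le C\psi(h(P_t))\quad\text{for almost every }t,$$
where $\psi(z)=z\log(e/z)$ is increasing on $[0,1]$. Put
$$J(t)=V^{-1}\int_{\{x\in A:\,r(x)\ge t\}}P_tb.$$
Write $P_{s(x)}b-P_{r(x)}b$ as the integral of $-\partial_tP_tb$. Apply the differential inequality with $a$ the indicator of $\{x\in A:s(x)\le t\le r(x)\}$, which is piecewise constant in $t$. This gives
$$V^{-1}\int_AP_{s(x)}b(x)\,dx\le2\varepsilon+C\int_{1/2}^4\psi(J(t))\frac{dt}t. \tag{7}$$
The same argument on $\{x\in A:r(x)\ge t\}$, with the constant $t$ in place of $s(x)$, gives
$$J(t)\le2\varepsilon+C\int_t^4\psi(J(v))\frac{dv}v.$$
The corresponding integral equation has the solution $e(2\varepsilon/e)^{(t/4)^C}$, which stays below 1 on $I$ for small ε. By the Bihari comparison inequality, this solution bounds $J$. Substituting in (7) proves (6).

(iii) We may assume $p<\infty$. Let $D\ge1$ be a constant to be chosen.

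Suppose first that $\varepsilon\ge n^{-D}$. Appendix B shows that
$$\Big\|\sup_{r\in I}|T_rb-P_rb|\Big\|_2^2\le Cn^{-1/2}\|b\|_2^2. \tag{8}$$
So the supremum is at most $n^{-1/8}$ outside a set of measure $Cn^{-1/4}\int b$. Since $1/n\le\varepsilon^{1/D}$, this proves (5) for both kinds of pairs.

Suppose now that $e^{-n}\le\varepsilon<n^{-D}$. If $P_1$ has density $c_ne^{-\|u\|_p^p}$, then $T_1$ has density $c_n\Gamma(1+n/p)(n/p)^{-n/p}$ on its support. Stirling's formula gives $T_r\le C\sqrt n\,P_r$, which handles the pairs $(P_r,T_r)$ pointwise.

For the pairs $(T_r,P_r)$, cover $I$ by $Cn$ intervals $[te^{-1/n},t]$. By (1), an exceptional point lies in one of the sets
$$\{T_{t\exp(-1/n)}b\le e\varepsilon,\ \ P_tb>\varepsilon^c/e\}.$$
On each of them apply Lemma 6, rescaled by $t$, with $K$ a small constant multiple of $\log(1/\varepsilon)$. For all large $D$ this gives (6), with $\lambda$ independent of $D$. Each set thus has measure at most $C\varepsilon^{2\lambda/3}\int b$. If also $D\ge3/\lambda$, their union has measure at most $C\varepsilon^{\lambda/3}\int b$. ∎

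By composition, the following family is stable:
$$\mathcal P=\{(T_r,T_s):\tfrac12\le s\le r\le4\}\cup\{(T_r,Q_1):2\le r\le4\}\cup\{(Q_1,T_s):\tfrac12\le s\le1\}.$$

### 5.3 Controlling All Scales

Two obstacles remain. The indicator of the unsafe region is not integrable, and there are infinitely many scales. In this subsection, $f:\mathbb R^n\to[0,1]$ satisfies $0<\sigma:=\int(1-f)<\infty$.

**Lemma 8.** *There is $c>0$ such that, for $e^{-n}\le\varepsilon<c$, the set of $x$ with $\mu f(x)\le\varepsilon$ and $\nu f(x)>\varepsilon^c$ for some $(\mu,\nu)\in\mathcal P$ has measure at most $\varepsilon^c\sigma$.*

*Proof.* Let $c_0$ be the stability constant of $\mathcal P$, and put $\delta=\varepsilon^{c_0/2}$. Let $A$ be a bounded set with $|A|\le\sigma$, at each point of which some pair satisfies $\mu f\le\varepsilon$ and $\nu f>\delta$.

Take a large cube $W$ centred at 0. Put $W'=(1+1/n)W$ and $N=\lfloor\delta|W|/(8\sigma)\rfloor$. For independent uniform points $t_1,\dots,t_N\in W$, let
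$$b=\mathbf 1_{W'}\prod_if(\cdot-t_i),\qquad\text{so that}\quad\int b\le e|W|.$$
Fix $i$ and $z\in A$, with its pair $(\mu,\nu)$, and let $x=z+t_i$. Then $\mu b(x)\le\varepsilon$ and
$$\nu b(x)>\delta-\nu\mathbf 1_{\mathbb R^n\setminus W'}(x)-\sum_{j\ne i}\nu(1-f)(x-t_j).$$
For large $W$ the middle term is at most $\delta/8$, uniformly in $z$, $t_i$ and $\nu$. The last sum has mean at most $N\sigma/|W|\le\delta/8$. So $\nu b(x)>\delta/2\ge\varepsilon^{c_0}$ with probability at least $1/2$. The probability that $x\in A+t_j$ for some $j\ne i$ is at most $1/8$.

The set in (5) therefore has expected measure at least $\frac38N|A|$. Hence $\frac38N|A|\le e\,\varepsilon^{c_0}|W|$, which gives $|A|\le C\delta\sigma$. For small ε this is less than $\sigma$, so the restrictions on $A$ can be removed. ∎

**Lemma 9.** *Lemma 8 remains true, with a smaller $c$, for the union of all dyadic dilates of $\mathcal P$.*

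*Proof.* By scaling, (5) and Lemma 8 hold for each single dilate with a common constant $c_0\le1$. Put $\delta=\varepsilon^{c_0/8}$ and $\eta=\varepsilon^3$. For dyadic $\rho$, let $g_\rho=G_{\eta\rho}f$ and $k_\rho=G_{\rho/\eta}f$. Appendix B proves the following estimates, in which $\mu$ ranges over $T_{r\rho}$ and $Q_{r\rho}$ with $r\in I$:
$$\sum_\rho\Big\|\sup_\mu|\mu(f-g_\rho)|\Big\|_2^2\le C\eta\sigma, \tag{9}$$
$$\sum_\rho\int\sup_\mu\int\big(k_\rho(x+u)-k_\rho(x)\big)^2d\mu(u)\,dx\le C\eta^2\sigma, \tag{10}$$
$$\sum_\rho\|g_\rho-k_\rho\|_2^2\le C\sigma\log(1/\eta). \tag{11}$$
By (9) and (10), after discarding a set of measure $C\varepsilon\sigma$ we have, for all $\rho$ and all these $\mu$,
$$|\mu f(x)-\mu g_\rho(x)|\le\varepsilon,\qquad\int|k_\rho(x+u)-k_\rho(x)|\,d\mu(u)\le\varepsilon.$$
Let $E_\rho=\{|g_\rho-k_\rho|>\delta\}$. By (11), $\sum_\rho|E_\rho|\le C\sigma\delta^{-2}\log(1/\varepsilon)$.

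Suppose a remaining point $x$ has $\mu f(x)\le\varepsilon$ and $\nu f(x)>10\delta$ for a pair at scale $\rho$. Drop the subscript $\rho$. Then $\mu g(x)\le2\varepsilon$ and $\nu g(x)>9\delta$.

*Case $k(x)\le3\delta$.* For $y\notin E$ we have $g(y)\le4\delta+|k(y)-k(x)|$. So $b=g\mathbf 1_E$ satisfies $\mu b(x)\le2\varepsilon$ and $\nu b(x)>4\delta$. Also $\int b\le|E|$.

*Case $k(x)>3\delta$.* For $y\notin E$ we have $2\delta<g(y)+|k(y)-k(x)|$, so $\mu\mathbf 1_{E^c}(x)\le3\varepsilon/(2\delta)$. Hence $b'=g\mathbf 1_E+\mathbf 1_{E^c}$ satisfies $\mu b'(x)\le4\varepsilon/\delta$ and $\nu b'(x)>9\delta$. Also $\int(1-b')\le|E|$.

Neither $b$ nor $b'$ depends on $x$. Apply (5) to $b$ and Lemma 8 to $b'$, both with $\sqrt\varepsilon$ in place of ε. The points arising at scale $\rho$ have measure at most $2\varepsilon^{c_0/2}|E_\rho|$. The sum over $\rho$ is at most $C\varepsilon^{c_0/4}\log(1/\varepsilon)\,\sigma$. ∎

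**Lemma 10.** *If $0<8\varepsilon\le\delta<1$, the set of $x$ with $Q_\rho f(x)\le\varepsilon$ and $Q_{\rho'}f(x)>\delta$ for some dyadic $\rho'\le\rho$ has measure at most $64\varepsilon\delta^{-3}\sigma$.*

*Proof.* Give $X$ Lebesgue measure. Independently take $\ell$ as in Section 2.2 and independent uniform sign vectors $\omega_j$, $j\in\mathbb Z$. With coordinatewise products, let
$$X_k=X+\sum_{j<k}2^j\ell\,\omega_j.$$
Given $\ell$, the displacement $X_k-X$ has law $U_{2^k\ell}$. By translation invariance,
$$M_k:=U_{2^k\ell}f(X_k)=\mathbb E[f(X)\mid\ell,X_k,\omega_k,\omega_{k+1},\dots].$$
So $M_k$ is a martingale as $k$ decreases, on a σ-finite space. Moreover $\mathbb E[M_k\mid X=x]=Q_{2^k}f(x)$.

It suffices to consider finitely many $k$. Put $\alpha=4\varepsilon/\delta\le1/2$. Doob's inequality for $1-M_k$ shows that the event that some $M_k\le\alpha$ has measure at most $2\sigma$. Stop at the largest such $k$ and apply Doob's inequality again. The event $\mathcal E$ that $M_k\le\alpha$ and $M_j>\delta/2$ for some $j\le k$ then has measure at most $4\alpha\sigma/\delta$.

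Let $x$ be as in the statement, with $\rho=2^k$ and $\rho'=2^j$. Given $X=x$, we have $M_k>\alpha$ with probability at most $\delta/4$, and $M_j>\delta/2$ with probability at least $\delta/2$. So $\mathcal E$ has conditional probability at least $\delta/4$. Integrate over $x$. ∎

### 5.4 Proof of Theorem 1

Assume $|S|>0$ and let $f=\mathbf 1_{S^c}$, so that $\sigma=|S|$. We may take $s>0$ and ε small.

*Case $\varepsilon\ge e^{-n}$.* With $c$ from Lemma 9, put $\varepsilon_1=\varepsilon^c$, $\varepsilon_2=\varepsilon_1^{1/4}$ and $\varepsilon_3=\varepsilon_2^c$. Discard the exceptional sets of Lemma 9 for $\varepsilon$ and $\varepsilon_2$, and that of Lemma 10 for $(\varepsilon_1,\varepsilon_2)$. Their total measure is at most $66\varepsilon_3|S|$.

At a remaining point, suppose $T_rf\le\varepsilon$ and $s\le r$. Choose a dyadic $\rho$ with $2\rho\le r\le4\rho$. If $s\ge\rho/2$, then $T_sf\le\varepsilon_1$. Otherwise choose a dyadic $\rho'\le\rho$ with $\rho'/2\le s\le\rho'$. Then
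$$T_rf\le\varepsilon\ \Longrightarrow\ Q_\rho f\le\varepsilon_1\ \Longrightarrow\ Q_{\rho'}f\le\varepsilon_2\ \Longrightarrow\ T_sf\le\varepsilon_3.$$

*Case $e^{-10n}<\varepsilon<e^{-n}$.* Apply the first case to $\varepsilon^{1/10}$.

*Case $\varepsilon\le e^{-10n}$.* Put $\delta=\varepsilon^{1/4}$, and choose witnessing radii $s\le r$ for each $x\in\operatorname{Bad}(S;\varepsilon,\delta)$. Since $4^n\varepsilon\le\delta\le1/2$, inequality (1) shows that $s<r/4$ and that $S$ fills at least half of $B(x,r/4)$. In particular, the radii are bounded.

Vitali's selection gives disjoint balls $B(x_i,r_i/4)$ such that each $B(x,r/4)$ meets one with $r\le\frac32r_i$, and hence lies in $B(x_i,r_i)$. The set $E=\bigcup_iB(x_i,r_i)\setminus S$ has measure at most $2\cdot4^n\varepsilon|S|$. Every bad point has $M\mathbf 1_E>\delta$. The Hardy–Littlewood inequality, with constant $3^n$, gives
$$|\operatorname{Bad}(S;\varepsilon,\delta)|\le2\cdot12^n\varepsilon^{3/4}|S|\le2\varepsilon^{1/2}|S|.$$

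A sufficiently small $\theta$ covers all three cases. ∎

## 6 Algorithms

Consider the binary search of [1] with upper radius $R$ and precision $r_0<R$. It starts from $[r_{\min},r_{\max}]=[0,R]$ and runs for $k=\lceil\log_2(R/r_0)\rceil$ rounds. Each round tests the midpoint, which replaces $r_{\min}$ if the answer is SAT and $r_{\max}$ otherwise.

For the test, draw $\lceil C\varepsilon^{-1}\log(2k/\alpha)\rceil$ uniform points of the ball, and answer SAT if the fraction of errors is below ε. By the Chernoff bound, with probability at least $1-\alpha$ every SAT radius has error proportion at most $2\varepsilon$, and every UNSAT radius has proportion at least $\varepsilon/2$.

**Theorem 11.** *In the setting of Corollary 2, let $2\varepsilon<\theta$. For all inputs $x$ outside a set of volume $(2\varepsilon)^\theta+\varepsilon/4$, and for every gold label $l$, the following hold with probability at least $1-\alpha$.*

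1. *If $r_{\min}>0$, then $\operatorname{err}_{S_l}(x,s)\le(2\varepsilon)^\theta$ for every $0\le s\le r_{\min}$. In particular, $x$ is classified correctly.*
2. *If $r_{\max}<R$, then $\operatorname{err}_{S_l}(x,r)>(\varepsilon/4)^{1/\theta}$ for every $r\ge r_{\max}$.*

*The search uses $O(k\varepsilon^{-1}\log(2k/\alpha))$ network evaluations.*

*Proof.* Remove the exceptional sets of Corollary 2 for the parameters $2\varepsilon$ and $(\varepsilon/4)^{1/\theta}$. If $r_{\min}>0$, it was a SAT radius, which gives the first claim. If $r_{\max}<R$, its error proportion is at least $\varepsilon/2>\varepsilon/4$, which gives the second. ∎

## 7 Extension to Other Input Distributions

Let $x$ have density $w$ on $\mathbb R^n$, and fix $L\ge1$ and $R>0$. Let $\mathcal N$ be the set of $x$ such that, for some $0<r\le R$, more than an ε fraction of the points $y\in B(x,r)$ have $w(y)<w(x)/L$. Write $\operatorname{Bad}_R$ when only radii up to $R$ are allowed.

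**Corollary 12.** *For every classifier on $\mathbb R^n$ with finitely many labels, and $2\varepsilon<\theta$,*
$$\Pr\Big[x\in\bigcup_l\operatorname{Bad}_R\big(S_l;\varepsilon,(2\varepsilon)^\theta\big)\Big]\le L(2\varepsilon)^\theta+\Pr[x\in\mathcal N].$$

*Proof.* For $t>0$, the set $S_{l,t}=S_l\cap\{w>t/L\}$ has finite volume. If $x\notin\mathcal N$ is bad for $S_l$ and $w(x)>t$, then $x\in\operatorname{Bad}(S_{l,t};2\varepsilon,(2\varepsilon)^\theta)$. Apply Theorem 1, sum over $l$ and integrate in $t$, using $\sum_l\int_0^\infty|S_{l,t}|\,dt=L$. ∎

The last term measures how often perturbations leave the data distribution. The Gaussian example in Section 3 shows that it cannot be dropped. It may well be large for natural images at the radii used in [1], so we make no claim about those experiments.

## 8 Related Work

Webb et al. [4] and Mangal et al. [5] studied robustness to random perturbations. The radius evaluation problem, the monotonicity assumption and the question about misclassified centres are taken from Huang et al. [1].

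The closest theorem is due to Solyanik [2]; see also Hagelstein and Parissis [3, Theorem 1]. For centred Euclidean balls and cubes, it gives (3) with $1+C_n\varepsilon$ on the right, where $C_n$ comes from the Besicovitch covering lemma and is exponential in $n$. We know of no earlier bound that tends to 1 uniformly in the dimension.

Dimension-free $L^q$ bounds for $M$ are due to Stein, Bourgain, Carbery and Müller; see [6, 7] and the survey [8]. They were recently extended to all unconditional bodies for every $q>1$ [9], and the weak-type constant for Euclidean balls was improved in [10]. Such results bound the left side of (3) by a multiple of $|S|$ that does not tend to 1 as $\varepsilon\to0$.

Hązła, Holenstein and Mossel [11, Theorem 9.2] proved polynomial lower bounds on the probability that both ends of a symmetric product step, with positive diagonal, lie in a given set. Their constants depend on a finite alphabet. Friedgut and Regev [12] proved a related removal lemma. Lemma 4 is a two-function inequality of this kind on Euclidean space, and we use it only as a tool.

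Several techniques are borrowed. The Hellinger cut-and-paste argument and the coordinatewise use of entropy come from lower bounds for set disjointness [13, 14]. Random translations as in Lemma 8 appear in Stein's maximal principle [15]. Lemma 10 uses Rota's martingale representation [16], and Appendix B follows Bourgain [6].

## 9 Conclusion

Outside a set of small volume, ε-robustness at one radius implies an error proportion of at most $\varepsilon^\theta$ at all smaller radii, with $\theta$ independent of the dimension and of the classifier. The exponent from our proof is small, and we do not claim useful numerical bounds at values such as $\varepsilon=0.01$. We have not determined the best exponent, and we have not treated general norms or counting measure on a pixel grid.

## Appendices

### A Proof of Lemma 6

We sample the coordinates in shrinking blocks. Each block is biased slightly to cancel the preceding block's fluctuation in $\|u\|_p^p$.

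Write $P_1=\tau^{\otimes n}$, so that $\int|t|^pd\tau=1/p$. Let $\chi(t)=1$ if $|t|$ exceeds its median under $\tau$, and $\chi(t)=-1$ otherwise. Put $\kappa=\int\chi(t)|t|^pd\tau>0$. For $|\beta|\le1/2$, the measure $\tau^\beta=(1+\beta\chi)\tau$ is a symmetric probability measure. Under it, $|t|^p$ has mean $1/p+\kappa\beta$ and $\chi$ has mean $\beta$.

**Blocks.** Let $m=\lceil(1+64/\kappa^2)K\rceil$, which is at most $n$ if the constant in the hypothesis is small. While at least $2m$ coordinates remain, put half of them, rounded up, into a new block. The remaining coordinates form the last block. The block sizes $m_1,\dots,m_L$ satisfy
$$m\le m_L<2m,\qquad 2^L\le2n,\qquad 2^{L-1-j}m\le m_j\le4m_{j+1}\quad(j<L).$$
Hence $\gamma_j=(4/\kappa)\sqrt{K/m_j}$ satisfies $\gamma_j\le1/2$ and $\sum_j\gamma_j\le C$. Put $d=1+\sqrt{Km_L}\le CK$.

**Sampling.** Given the earlier blocks, draw the coordinates of block $j$ independently from $\tau^{\beta_j}$. With sums over that block, set
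$$Z_j=\sum_i\big(|u_i|^p-1/p-\kappa\beta_j\big),\qquad W_j=\sum_i\big(\chi(u_i)-\beta_j\big),\qquad Z_0=0.$$
Here $\beta_j$ is $-(Z_{j-1}+d\,\mathbf 1_{j=L})/(\kappa m_j)$, clipped to $[-\gamma_j,\gamma_j]$. Let $\pi$ be the resulting law of $u$.

**Comparison with $P_1$.** Let $\pi_j$ be the law in which only the first $j$ blocks are biased, so that $\pi_0=P_1$ and $\pi_L=\pi$. Condition on the first $j-1$ blocks. This translates $b$ and leaves the point mass at 0 in those coordinates. Lemma 4(a) then applies with $\beta=\gamma_j$. Averaging by Jensen's inequality gives $h(\pi_j)\ge h(\pi_{j-1})^{\exp(C\gamma_j)}$. Therefore
$$h(\pi)\ge h(P_1)^C. \tag{12}$$

**Comparison with the ball.** Let $Y_j=\min(Z_j^2/m_j,|Z_j|)+W_j^2/m_j$. Given the earlier blocks, $Z_j$ and $W_j$ are sums of independent centred variables with uniformly exponential tails. Bernstein's inequality gives $\mathbb E[e^{cY_j}\mid\text{earlier blocks}]\le2$ for a small $c$. So the event $\mathcal G=\{\sum_jY_j\le K\}$ satisfies $\pi(\mathcal G^c)\le2ne^{-cK}$.

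On $\mathcal G$ we have $|Z_j|\le m_j$, because $K\le m_j$. Thus $\sum_j(Z_j^2+W_j^2)/m_j\le K$. In particular $|Z_{j-1}|\le2\sqrt{Km_j}$. Since also $d\le2\sqrt{Km_L}$, no clipping occurs. The corrections telescope:
$$\|u\|_p^p=n/p+Z_L-d\in[n/p-2d,\ n/p-1].$$
Moreover $\sum_jm_j\beta_j^2\le CK$. By Cauchy–Schwarz, on $\mathcal G$,
$$\frac{d\pi}{dP_1}\le\exp\sum_j\big(\beta_jW_j+m_j\beta_j^2\big)\le e^{CK}.$$

Let $B$ be the support of $T_{\exp(-1/n)}$. It contains $\mathcal G$, because $(n/p)e^{-p/n}\ge n/p-1$. The density of $P_1$ is at least $c_ne^{-n/p}$ on $B$, so $c_ne^{-n/p}\le1/|B|$. On $\mathcal G$ that density is at most $e^{2d}c_ne^{-n/p}$. Hence the restriction of $\pi$ to $\mathcal G$ is at most $e^{CK}T_{\exp(-1/n)}$.

Finally, $\int a(x)b(x+u)\,dx\le V$ for every $u$. So $h(\pi)\le e^{CK}h(T_{\exp(-1/n)})+2ne^{-cK}$. Combine this with (12). ∎

### B Fourier Estimates

**Multiplier bounds.** For $p<\infty$, the measure $P_1$ is the law of $\zeta u$, where $u\sim T_1$ and, independently, $(n/p)\zeta^p\sim\mathrm{Gamma}(1+n/p)$. Here $c\le\mathbb E\zeta^2\le C$ and $\mathbb E|\log\zeta|\le C/\sqrt n$. It follows that, for every $p$, each $\mu\in\{T_1,P_1,Q_1\}$ has covariance $v\,\mathrm{Id}$ with $c\le v\le C$. We claim that
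$$|\hat\mu(\xi)|\le C/\|\xi\|_2,\qquad|\xi\cdot\nabla\hat\mu(\xi)|\le2. \tag{13}$$

If $\mu$ is symmetric and log-concave, then so is the law of $\xi\cdot u$. That law is therefore a mixture of uniform laws on intervals $[-t,t]$. Thus $\hat\mu(\xi)=\mathbb E\frac{\sin t}t$ and $\xi\cdot\nabla\hat\mu(\xi)=\mathbb E(\cos t-\frac{\sin t}t)$. Now $\mathbb E(1/t)$ is twice the density at 0. For a symmetric log-concave law, this density is at most a constant divided by the standard deviation [6, 8]. This proves (13) for $T_1$ and $P_1$. For $Q_1$, condition on $\ell$ and use the convexity bound
$$\mathbb E\Big(\sum_i\ell_i^2\xi_i^2\Big)^{-1/2}\le\|\xi\|_2^{-1}\,\mathbb E\,\ell_1^{-1}\le C/\|\xi\|_2.$$

**A maximal bound.** Let $A_r$ have multiplier $m(r\xi)$, with $|\xi\cdot\nabla m|\le4$. Suppose $|m(r\xi)|\le\gamma\le C$ for $r\in I$ and $\xi$ in the support of $\hat\phi$. The inequality $\sup_I|y|^2\le C\int_I(|y|^2+|y||y'|)$, together with Cauchy–Schwarz and Plancherel, gives
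$$\Big\|\sup_{r\in I}|A_r\phi|\Big\|_2^2\le C\gamma\|\phi\|_2^2. \tag{14}$$

**Proof of (8).** By (13), $|\hat P_1(\xi)-\hat T_1(\xi)|=|\mathbb E\,\hat T_1(\zeta\xi)-\hat T_1(\xi)|\le2\,\mathbb E|\log\zeta|\le C/\sqrt n$. Apply (14).

**Proof of (9).** Note that $\|1-f\|_2^2\le\sigma$. Let $\phi_{\rho,j}$ be the part of $f-g_\rho$ with frequencies $2^j\le\rho\|\xi\|_2<2^{j+1}$. For fixed $j$ these ranges are disjoint, so
$$\sum_\rho\|\phi_{\rho,j}\|_2^2\le C\min(1,\eta2^j)^2\sigma.$$
By (13), the rescaled estimate (14) applies to $\phi_{\rho,j}$ with $\gamma=C\min(1,2^{-j})$. By Minkowski's inequality, the square root of the left side of (9) is at most
$$C\sqrt\sigma\sum_{j\in\mathbb Z}\min(1,2^{-j/2})\min(1,\eta2^j)\le C\sqrt{\eta\sigma}.$$

**Proof of (10).** For $r\le4$,
$$\big(k_\rho(x+r\rho u)-k_\rho(x)\big)^2\le4\rho\int_0^{4\rho}\big(u\cdot\nabla k_\rho(x+tu)\big)^2dt.$$
Integrating over $x$ and over $u\sim T_1$ or $u\sim Q_1$ gives at most $C\rho^2\|\nabla k_\rho\|_2^2$. Now use Plancherel and $\sum_\rho\rho^2\|\xi\|_2^2\,e^{-\rho^2\|\xi\|_2^2/\eta^2}\le C\eta^2$.

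**Proof of (11).** Use Plancherel and
$$\sum_\rho\Big(e^{-\eta^2\rho^2\|\xi\|_2^2/2}-e^{-\rho^2\|\xi\|_2^2/(2\eta^2)}\Big)^2\le C\log(1/\eta).$$
Indeed, $O(\log(1/\eta))$ dyadic $\rho$ satisfy $\eta\le\rho\|\xi\|_2\le1/\eta$, and the other terms decay geometrically. ∎
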